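# Exact critical points for a class of noncoercive, tame quasi-periodic functionals

Claude

*Autonomous unpublished manuscript*

We study functionals $\Phi(x,\xi)+\Psi(\xi)$ on $\mathbb R^n\times\mathbb R^m$, where $\Phi$ is locally Lipschitz and quasi-periodic in $x$, $\Psi$ is convex, lower semicontinuous, and proper, and the data are tame (for instance, real analytic). Such functionals are never coercive. We prove that the subgradient trajectories along which $\xi$ stays in a given ball have uniformly bounded length. Under a weighted Palais-Smale condition on $\xi$ alone, a finite infimum or linking minimax value is a limit of true critical values. No Diophantine or nondegeneracy assumption is needed. As applications, we extend the Conley-Zehnder theorem to analytic Hamiltonians that are quasi-periodic in the phase variables, and we find infinitely many positive solutions of the cubic Schrödinger equation in dimension at most three with a uniformly positive, analytic quasi-periodic potential.

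## 1. Introduction

This paper concerns functionals $I:X\to\mathbb R\cup\{+\infty\}$ of the form

$$I=\Phi+\Psi,\tag{1.1}$$

where $\Phi$ is locally Lipschitz and $\Psi$ is convex, lower semicontinuous (l.s.c.), and proper. Let $\Phi^0$ and $\partial\Phi$ be Clarke's directional derivative and generalized gradient [5]. Put

$$\partial I(u)=\partial\Phi(u)+\partial\Psi(u),\qquad \lambda(u)=\operatorname{dist}(0,\partial I(u)).$$

Thus $\lambda(u)\le\epsilon$ means that $\Psi(u)<+\infty$ and

$$\Phi^0(u;v-u)+\Psi(v)-\Psi(u)\ge-\epsilon|v-u|,\quad\forall v\in X.\tag{1.2}$$

The critical points of $I$ in the sense of [20] are the zeros of $\lambda$.

Throughout, $h:[0,+\infty)\to[0,+\infty)$ is continuous and nondecreasing, and

$$\Lambda(r):=\int_0^r\frac{ds}{1+h(s)}\to+\infty\quad\text{as }r\to+\infty.\tag{1.3}$$

Čaklović, Li, and Willem [4] showed that the Palais-Smale (PS) condition forces a differentiable functional that is bounded from below to be coercive. Zhong [24] obtained the same conclusion from a PS condition with weight $1+h$. Motreanu, Motreanu, and Paşca [19] treated the class (1.1). They proved that if $\alpha=\liminf_{|u|\to\infty}I(u)$ is finite, then there are points $u_k$ with

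$$|u_k|\to\infty,\qquad I(u_k)\to\alpha,\qquad (1+h(|u_k|))\lambda(u_k)\to0.\tag{1.4}$$

Hence no admissible weight can restore compactness for a noncoercive functional that is bounded from below. This raises the question of when the approximate critical points in (1.4), and those given by minimax principles, can be replaced by exact ones.

For periodic functionals one passes to a compact quotient [6, 18]. Recurrence alone is not a substitute: Spradlin [23] constructed an almost periodic function of two variables with no local minimum. We answer the question for quasi-periodic functionals with tame data.

Fix an o-minimal structure on the real field [9, 10]. We call a function *tame* if, for each ball, the part of its graph lying over that ball is definable. In the structure $\mathbb R_{\rm an}$, real analytic functions are tame, and so are all functions obtained from them by finitely many sums, products, maxima, and minima.

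*Definition 1.1.* The functional (1.1) is *tame quasi-periodic* if $X=\mathbb R^n\times\mathbb R^m$, with $n\ge1$ and $m\ge0$, and

$$\Phi(x,\xi)=F(Ax,\xi),\qquad\Psi=\Psi(\xi).\tag{1.5}$$

Here $A$ is any real $N\times n$ matrix, $F:\mathbb R^N\times\mathbb R^m\to\mathbb R$ is locally Lipschitz and $\mathbb Z^N$-periodic in its first variable, and $F$ and $\Psi$ are tame.

*Definition 1.2.* Such a functional satisfies condition $(P)_c$ if $(\xi_k)$ is bounded for every sequence $u_k=(x_k,\xi_k)$ with $I(u_k)\to c$ and $(1+h(|\xi_k|))\lambda(u_k)\to0$.

Nothing is required of $(x_k)$, and the condition is void when $m=0$. The full PS condition can fail on whole intervals of levels. This already happens for $\cos x+\cos\sqrt2x$, whose infimum is not attained.

The classical results on the length of gradient trajectories, due to Łojasiewicz [17] and Kurdyka [14] (see also [7, 11]), concern trajectories in a bounded region. We show that for the class (1.5), boundedness of $\xi$ suffices. In particular, if $F$ is analytic on a torus, all gradient trajectories of $x\mapsto F(Ax)$ have length bounded by one constant, so they all converge. This bound replaces compactness in the minimax argument.

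The closest earlier work on quasi-periodic data is of a statistical nature. Gusein-Zade [13] studied the mean number of critical points of a quasi-periodic potential. Pelayo and Rezakhanlou [21] proposed a Conley-Zehnder theory for stationary Hamiltonians, and obtained almost sure results for quasi-periodic twist maps and small Hamiltonians. Our Corollary 2.6 requires analyticity, so it does not contain their results. It holds for every phase and has no twist or smallness hypothesis. Theorem 2.7 is related to the work of Serra, Tarallo, and Terracini [22] on homoclinic solutions of almost periodic ordinary differential equations.

Our method rests on a finiteness principle, Theorem 2.1, which is proved by combining minimal sets from topological dynamics with o-minimal dimension theory. The proof gives no explicit constants, and we make no assertion about data that are merely smooth.

The results are stated in Section 2, and the longer proofs occupy Sections 3–6.

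## 2. Main results

For a finite set $S\subset\mathbb R^q$, an *$S$-chain* is a sequence $(y_i)$ with $y_{i+1}-y_i\in S$ for all $i$. Our basic tool is the following principle.

**Theorem 2.1.** *Let $g$ be a definable real function on a bounded set $D\subset\mathbb R^q$, and let $S\subset\mathbb R^q$ be finite. There exists $k_0$ such that every $S$-chain $y_0,\dots,y_k$ in $D$ with*

$$g(y_0)>g(y_1)>\dots>g(y_k)$$

*satisfies $k\le k_0$.*

The group generated by $S$ may be dense, and $g$ need not be continuous. We will apply the theorem to fractional parts $\{Ap\}\in[0,1)^N$. If $p_i\in\mathbb Z^n$ and $|p_{i+1}-p_i|_\infty\le r$, then the points $\{Ap_i\}$ form a chain with steps in the finite set

$$S_r=\{Ap+j:\ p\in\mathbb Z^n,\ |p|_\infty\le r,\ j\in\mathbb Z^N\}\cap(-1,1)^N.\tag{2.1}$$

We write

$$X_\rho=\{(x,\xi):|\xi|\le\rho\},\qquad I_\theta(x,\xi)=F(\theta+Ax,\xi)+\Psi(\xi),$$

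so that $I(x+p,\xi)=I_{\{Ap\}}(x,\xi)$. A *trajectory* of $I$ is a curve $u$ on an interval, of class $W^{1,2}$ on compact subintervals, such that $-u'(t)\in\partial I(u(t))$ for almost every $t$.

The next two theorems are the central results of the paper.

**Theorem 2.2.** *Let $I$ be tame quasi-periodic. For every $\rho>0$ there exists $\ell(\rho)<\infty$ such that every trajectory contained in $X_\rho$ has length at most $\ell(\rho)$. If such a trajectory $u$ is defined on $[0,+\infty)$, then it converges to a critical point $v$, and $I(u(t))\to I(v)$.*

**Theorem 2.3.** *Let $I$ be tame quasi-periodic. Let $D$ be the closed unit ball of $\mathbb R^j$, $j\ge1$, let $\gamma_0:\partial D\to X$ be continuous, and let $\Gamma$ be the set of its continuous extensions to $D$. Assume that*

$$a:=\sup_{\partial D}I\circ\gamma_0<c:=\inf_{\gamma\in\Gamma}\sup_DI\circ\gamma<+\infty$$

*and that $(P)_c$ holds. Then there exist $\delta>0$ and, for each $\rho>0$, a number $R$ with the following property. For every $\gamma\in\Gamma$ with $\gamma(D)\subset X_\rho$ and $\sup_D I\circ\gamma\le c+\delta$, there is a critical point $v$ such that*

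$$c\le I(v)\le\sup_DI\circ\gamma,\qquad\operatorname{dist}(v,\gamma(D))\le R.$$

*In particular, $c$ is a limit of critical values.*

Theorem 2.3 covers the mountain pass and saddle point geometries. For minimization, we obtain (1.4) with local minimizers in place of approximate critical points.

**Corollary 2.4.** *Let $I$ be tame quasi-periodic.*

*(i) Suppose that $\{I\le b\}\subset X_\rho$. For each $r>0$ there exists $R$ such that every $u$ with $I(u)\le b$ lies within distance $R$ of a point $v$ satisfying $I(v)\le I(u)$ and $I(v)=\min_{|w-v|\le r}I(w)$.*

*(ii) Suppose that $\alpha=\inf I$ is finite and that $(P)_\alpha$ holds. Then there are local minimizers $u_k$ with $|u_k|\to\infty$ and $I(u_k)\to\alpha$.*

*Proof.* (i) We may assume that $\{I\le b\}$ is nonempty. For $\theta\in[0,1]^N$, let $g(\theta)$ be the minimum of $I_\theta$ on $[0,1]^n\times\{|\xi|\le\rho\}$. The function $g$ is finite and definable, and $g(\{Ap\})$ is the minimum of $I$ on the block $(p+[0,1]^n)\times\{|\xi|\le\rho\}$.

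Start from a block containing $u$. As long as possible, pass from $p$ to some $p'$ with $|p'-p|_\infty\le r+1$ and $g(\{Ap'\})<g(\{Ap\})$. By Theorem 2.1 and (2.1), the process stops after a bounded number of steps. Let $v$ minimize $I$ on the last block. If $|w-v|\le r$, then either $w\notin X_\rho$, so that $I(w)>b$, or $w$ lies in one of the blocks examined at the last step. In both cases $I(w)\ge I(v)$.

(ii) We first show that $\{I\le b\}\subset X_\rho$ for some $b>\alpha$ and some $\rho$. Let $d$ be the length metric on $X$ with density $1/(1+h(|\xi|))$. By (1.3), curves of bounded $d$-length issuing from a given point stay in some $X_\rho$. Hence $d$ is complete and induces the usual topology. Moreover, $\Lambda(|\xi|)$ is $1$-Lipschitz for $d$.

If the assertion fails, there are points $w_k$ with $I(w_k)<\alpha+1/k$ whose $\xi$-components tend to infinity. Ekeland's principle [12] gives $v_k=(x_k,\xi_k)$ with

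$$d(v_k,w_k)\le1,\qquad I(v_k)\le I(w_k),\qquad I\ge I(v_k)-d(\cdot,v_k)/k.$$

Then $|\xi_k|\to\infty$. Evaluate the last inequality at $v_k+t(w-v_k)$, use the convexity of $\Psi$, divide by $t$, and let $t\to0^+$. By (1.2), we get $(1+h(|\xi_k|))\lambda(v_k)\le1/k$, contrary to $(P)_\alpha$.

By Dirichlet's approximation theorem, there are arbitrarily large $p\in\mathbb Z^n$ with $Ap$ arbitrarily close to $\mathbb Z^N$. Thus $I$ has a minimizing sequence tending to infinity. Apply (i) to its terms. $\square$

We turn to differential equations. Let $\Omega$ be a compact metric space with a Borel probability measure of full support. We make two assumptions.

**(L)** $L$ is a self-adjoint operator in $L^2(\Omega;\mathbb R^n)$ whose kernel consists of the constants. Its domain, with the graph norm, embeds compactly in $C(\Omega;\mathbb R^n)$.

**(H)** $H(t,z)=G(t,Az)$, where $G:\Omega\times\mathbb R^N\to\mathbb R$ is $\mathbb Z^N$-periodic in its second variable. For some $\sigma>0$, $G$ has a bounded continuous extension to $\Omega\times\{\theta\in\mathbb C^N:|\operatorname{Im}\theta|<\sigma\}$ that is holomorphic in $\theta$.

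For $e\in L^2(\Omega;\mathbb R^n)$ with mean zero, consider the resonant problem

$$Lz=\nabla_zH(t,z)+e(t),\tag{2.2}$$

whose action is $\mathcal A(z)=\frac12\langle Lz,z\rangle-\int_\Omega H(t,z)\,dt-\langle e,z\rangle$.

**Theorem 2.5.** *Assume (L) and (H). There exists $R$ such that, for every closed ball of radius $R$ in $\mathbb R^n$, the solutions of (2.2) with mean value in that ball either are infinite in number or have at least $n+1$ distinct actions.*

Hypothesis (L) holds for $-d^2/dt^2$ on $\mathbb R/\mathbb Z$, which gives forced systems of pendulum type. It holds for the Neumann Laplacian on a smooth bounded connected domain of dimension at most three. It also holds for $-J\,d/dt$ on $\mathbb R/\mathbb Z$, where $J$ is the standard symplectic matrix, and this gives the following statement.

**Corollary 2.6.** *Let $H:\mathbb R/\mathbb Z\times\mathbb R^{2d}\to\mathbb R$ satisfy (H). There exists $R$ such that every ball of radius $R$ contains the mean values of at least $2d+1$ distinct $1$-periodic solutions of $z'=J\nabla_zH(t,z)$. In particular, there are infinitely many such solutions.*

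When $A$ is the identity, the action is invariant under integer translations. Theorem 2.5 then yields the $2d+1$ geometrically distinct solutions of Conley and Zehnder [6] for analytic Hamiltonians.

Theorem 2.1 also applies when compactness is lost through translations of the independent variable.

**Theorem 2.7.** *Let $n\le3$ and $V(x)=\widehat V(Ax)$, where $\widehat V:\mathbb R^N\to(0,+\infty)$ is real analytic and $\mathbb Z^N$-periodic. Then the equation*

$$-\Delta u+V(x)u=u^3\tag{2.3}$$

*has infinitely many positive solutions in $H^1(\mathbb R^n)$.*

## 3. Proof of Theorem 2.1

We use $C^1$ cell decomposition, uniform finiteness, definable choice, and the basic properties of dimension [9, 10], with $\dim\emptyset=-\infty$. In particular, $\dim(\overline Z\setminus Z)<\dim Z$ for every nonempty definable set $Z$, and the boundary of a definable subset of $\mathbb R^q$ has dimension less than $q$. We also need the following theorem (see [15]).

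*If nonempty compact sets $C_k$ belong to one definable family, lie in one ball, and converge to $P$ in the Hausdorff metric, then $P$ is definable.*

If all members of the family have dimension less than $q$, then so does $P$. Indeed, for each $\epsilon>0$ choose definably a member $C(\epsilon)$ within Hausdorff distance $\epsilon$ of $P$. The set $Z=\{(\epsilon,z):\epsilon>0,\ z\in C(\epsilon)\}$ has dimension at most $q$, and $\{0\}\times P\subset\overline Z\setminus Z$.

Let $\mathcal U$ be a definable family of subsets of $\mathbb R^q$. Call a sequence $y_0,\dots,y_k$ *separated* if, for each $0\le j<k$, some member of $\mathcal U$ contains $y_0,\dots,y_j$ and none of $y_{j+1},\dots,y_k$. Subsequences of separated sequences are separated. Theorem 2.1 follows by applying the next lemma to the sets $\{g\ge s\}$, $s\in\mathbb R$.

**Lemma 3.1.** *For every definable family $\mathcal U$, finite set $S$, and closed ball $B$ in $\mathbb R^q$, the separated $S$-chains in $B$ have a bounded number of terms.*

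*Proof.* We use induction on $q$. The case $q=0$ is clear, because the terms of a separated sequence are distinct. Let $q\ge1$, and suppose that $B$ contains arbitrarily long separated $S$-chains. By enlarging $\mathcal U$, we may assume that it is invariant under translations.

Since $S$ is finite, a limit of separated $S$-chains with a fixed number of terms is a translate of one of them, and is therefore separated. Consider the set of bi-infinite $S$-chains in $B$ all of whose finite segments are separated. It is compact in $B^{\mathbb Z}$ and invariant under the shift, and it is nonempty by diagonal extraction.

Let $\mathcal M$ be a minimal nonempty closed invariant subset. By minimality, every forward or backward half-orbit is dense in $\mathcal M$, and all orbits visit any given nonempty open subset with uniformly bounded gaps. Put

$$K=\{y_0:y\in\mathcal M\}.$$

*Step 1. The set $K$ lies in a definable set of dimension less than $q$.*

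Fix $y\in\mathcal M$. For $k\ge1$, choose $U_k\in\mathcal U$ containing $y_{-k},\dots,y_0$ and none of $y_1,\dots,y_k$. The sets $C_k=B\cap\partial U_k$ are nonempty and compact. A subsequence converges in the Hausdorff metric to a definable set of dimension less than $q$.

Let $z\in K$ and $\epsilon>0$. There are $i<0<j$ such that $y_i$ and $y_j$ lie within $\epsilon$ of $z$. For all large $k$, the segment $[y_i,y_j]$ meets $C_k$. Hence $z$ belongs to the limit set.

From now on, let $P\supset K$ be a definable set of the least possible dimension $d$. By Step 1, $0\le d<q$.

*Step 2. If $W$ is definable and $\dim W<d$, then the closed set $\{y\in\mathcal M:y_0\in\overline W\}$ is nowhere dense in $\mathcal M$.*

Otherwise, there is $s$ such that every $y\in\mathcal M$ has $y_i\in\overline W$ for some $0\le i\le s$. The differences $y_i-y_0$, $0\le i\le s$, range over a finite set. Thus finitely many translates of $\overline W$ cover $K$, contrary to the choice of $d$.

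*Step 3. The set $K$ lies in finitely many translates of a $d$-dimensional linear subspace.*

Partition $P$ into finitely many $C^1$ cells, and let $P'$ be the union of those of dimension $d$. For $z\in P'$, let $T_z$ be the tangent space at $z$ to the cell containing it. For $\beta\in\mathbb R^q$, the definable set

$$\{z\in P'\cap(P'-\beta):T_z\ne T_{z+\beta}\}\tag{3.1}$$

has dimension less than $d$. Otherwise it would contain a $d$-dimensional $C^1$ cell lying in $C\cap(C'-\beta)$, for two cells $C,C'$ of $P'$. The tangent space of this cell at $z$ would equal both $T_z$ and $T_{z+\beta}$, which is impossible.

Let $W_\beta$ be the union of the set (3.1) and $(P\setminus P')-\beta$. The group generated by $S$ is countable. By Step 2 and Baire's theorem, there exists $y\in\mathcal M$ such that $y_0\notin W_\beta$ for every $\beta$ in this group. Taking $\beta=y_i-y_0$, we see that every $y_i$ belongs to

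$$P''=\{z\in P':T_z=T\},\qquad T:=T_{y_0}.$$

Partition $P''$ into finitely many $C^1$ cells, each contained in one cell of $P'$. Each of them is connected and has all its tangent spaces contained in $T$, so it lies in a translate of $T$. A finite union of such translates is closed, and the $y_i$ are dense in $K$. This proves the assertion.

*Step 4. Conclusion.*

Distinct translates of $T$ are at positive distance from one another. Hence $\{\tilde y\in\mathcal M:\tilde y_0\in y_0+T\}$ is a nonempty open subset of $\mathcal M$. There are therefore indices $0=i_0<i_1<\cdots$, with bounded gaps, such that $y_{i_k}-y_0\in T$.

These points form a bounded infinite chain in $T$ with steps in a finite set. All its finite segments are separated by the definable family $\{U\cap T:U\in\mathcal U\}$. Since $\dim T<q$, this contradicts the induction hypothesis. $\square$

## 4. Proofs of Theorems 2.2 and 2.3

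We first record some facts that hold for $I$ and for each $I_\theta$.

If $u_k\to u$ and there are bounded subgradients $\eta_k\in\partial\Psi(u_k)$, then $\Psi(u_k)\to\Psi(u)$. This follows from lower semicontinuity and the inequality $\Psi(u_k)\le\Psi(u)+\langle\eta_k,u_k-u\rangle$. Since $\partial\Phi$ is locally bounded and both subdifferentials have closed graphs,

$$u_k\to u,\quad\zeta_k\in\partial I(u_k),\quad\zeta_k\to\zeta\quad\Longrightarrow\quad\zeta\in\partial I(u),\quad I(u_k)\to I(u).\tag{4.1}$$

Next, a tame locally Lipschitz function satisfies the chain rule [8, Theorem 5.8]. That is, for every absolutely continuous curve $u$ and almost every $t$,

$$(\Phi\circ u)'(t)=\langle\zeta,u'(t)\rangle,\quad\forall\zeta\in\partial\Phi(u(t)).\tag{4.2}$$

If $u\in W^{1,2}$ and $\partial\Psi(u(\cdot))$ has an $L^2$ selection, then $\Psi\circ u$ is absolutely continuous and satisfies the same rule [2, Lemme 3.3]. Along a trajectory, the element of least norm is such a selection on compact intervals. Thus $I\circ u$ is locally absolutely continuous, and

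$$(I\circ u)'=-|u'|^2,\qquad|u'|\ge\lambda(u)\quad\text{a.e.}\tag{4.3}$$

Fix $\rho$ and put $B=[-2,3]^n\times\{|\xi|\le\rho\}$. The next lemma is a version with parameters of the known comparison with a curve of points of least slope; see [7, 11, 14].

**Lemma 4.1.** *There is a definable set $E\subset[0,1]^N\times\mathbb R$, with finite sections $E_\theta$, that has the following property. For every $\theta\in[0,1]^N$ and every trajectory $u:[t_0,t_1]\to B$ of $I_\theta$ of length $2$, some $s\in E_\theta$ satisfies*

$$I_\theta(u(t_1))<s<I_\theta(u(t_0)).$$

*Proof.* The function $\lambda_\theta(u)=\operatorname{dist}(0,\partial I_\theta(u))$ is definable on $[0,1]^N\times B$. Hence so is

$$\mu_\theta(s)=\inf\{\lambda_\theta(u):u\in B,\ I_\theta(u)=s\}\in[0,+\infty].$$

When this infimum is finite, it is attained, by (4.1). Choose a minimizer $w_\theta(s)$ definably.

Cell decomposition provides a definable set $E$ with finite sections such that, on each component $\Delta$ of $\mathbb R\setminus E_\theta$, one of the following holds:

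(a) $\mu_\theta\equiv+\infty$;

(b) $\mu_\theta$ is finite and continuous, $w_\theta$ is $C^1$, and every coordinate of $w_\theta$ is monotone with oscillation at most $1/(n+m)$.

For the last requirement, the decomposition is taken compatible with the preimages under $w$ of finitely many small boxes covering $B$.

In case (b), differentiate the identity $I_\theta(w_\theta(s))=s$. For almost every $s$, the rule (4.2) applies to the locally Lipschitz term, and then $\Psi\circ w_\theta$ is differentiable at $s$ as well. If $\eta\in\partial\Psi(w_\theta(s))$, the function $\Psi\circ w_\theta-\langle\eta,w_\theta\rangle$ has a minimum at $s$. It follows that $\langle\zeta,w_\theta'(s)\rangle=1$ for all $\zeta\in\partial I_\theta(w_\theta(s))$. Hence $\mu_\theta|w_\theta'|\ge1$ almost everywhere on $\Delta$, and everywhere by continuity. Therefore $\mu_\theta>0$ on $\Delta$, and

$$\int_\Delta\frac{ds}{\mu_\theta(s)}\le\int_\Delta|w_\theta'(s)|\,ds\le1.\tag{4.4}$$

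Let $u$ be as in the statement and put $\varphi=I_\theta\circ u$. By (4.3), the interval $(\varphi(t_1),\varphi(t_0))$ is nonempty. Suppose that it misses $E_\theta$, so that it lies in one component $\Delta$. Discard the initial and final time intervals on which $\varphi$, and hence $u$, is constant. On the remaining interval, $\mu_\theta(\varphi)\le|u'|$ almost everywhere. So case (b) holds, and $|u'|\le-\varphi'/\mu_\theta(\varphi)$ almost everywhere. By (4.4), the length of $u$ is at most $1$, a contradiction. $\square$

*Proof of Theorem 2.2.* By uniform finiteness, the sets $E_\theta$ have at most $M$ elements, for some $M$. Let $g(\theta,j)$ be the $j$th smallest element of $E_\theta$, when it exists. This is a definable function on a bounded subset of $\mathbb R^{N+1}$.

Suppose that a trajectory in $X_\rho$ contains $k+1$ consecutive arcs of length $2$, with initial points $(x_i,\xi_i)$, $0\le i\le k$. Let $p_i\in\mathbb Z^n$ be the integer part of $x_i$, and put $\theta_i=\{Ap_i\}$. After translation by $(-p_i,0)$, the $i$th arc is a trajectory of $I_{\theta_i}$ in $B$. Lemma 4.1 gives indices $j_i$ such that

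$$g(\theta_0,j_0)>g(\theta_1,j_1)>\dots>g(\theta_k,j_k).$$

Since $|p_{i+1}-p_i|_\infty\le3$, the points $(\theta_i,j_i)$ form a chain with steps in $S_3\times\{-M,\dots,M\}$. Theorem 2.1 bounds $k$ independently of the trajectory. This proves the length estimate.

A trajectory of finite length on $[0,+\infty)$ has a limit $v$. Since $\lambda(u)\le|u'|\in L^1(0,+\infty)$, there are $t_k\to\infty$ with $\lambda(u(t_k))\to0$. By (4.1), $v$ is critical and $I(u(t_k))\to I(v)$. As $I\circ u$ is monotone, $I(u(t))\to I(v)$. $\square$

*Proof of Theorem 2.3.* By $(P)_c$, there exist $\delta,\rho_0>0$ such that

$$\lambda(u)\ge\frac{\delta}{1+h(|\xi|)}\quad\text{whenever }|I(u)-c|\le\delta\text{ and }|\xi|\ge\rho_0.$$

We may assume that $\rho\ge\rho_0$. Consider a trajectory that starts in $X_\rho$ and satisfies $c\le I\le c+\delta$. On any time interval on which $|\xi|\ge\rho$, the increase of $\Lambda(|\xi|)$ is, by (4.3), at most

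$$\int\frac{|u'|}{1+h(|\xi|)}\,dt\le\frac1\delta\int|u'|^2\,dt\le1.$$

So the trajectory stays in $X_{\rho^*}$, where $\Lambda(\rho^*)=\Lambda(\rho)+1$. By Theorem 2.2, its length is at most $R:=\ell(\rho^*)$.

Let $\gamma$ be as in the statement. Put $b=\sup_D I\circ\gamma$ and $r(u)=\operatorname{dist}(u,\gamma(D))$. It suffices to find a trajectory on $[0,+\infty)$ that starts in $\gamma(D)$ and satisfies $I\ge c$. Its limit is then the required critical point.

Choose $\Phi_k\in C_c^\infty(X)$ that coincides on $\{r\le R+3\}$ with the mollification of $\Phi$ at scale $1/k$. Then $\epsilon_k:=\max_{r\le R+2}|\Phi_k-\Phi|\to0$. The inclusion

$$u'+\nabla\Phi_k(u)+\partial\Psi(u)\ni0$$

generates a jointly continuous semiflow $\eta^k_t$ on the effective domain of $I$. Its orbits are $W^{1,2}$ on compact intervals, and $\Phi_k+\Psi$ decreases along them at the rate $|u'|^2$; see [2, Chapter III].

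Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $\{r\le R+1\}$ and to $0$ on $\{r\ge R+2\}$. For $p\in D$, set

$$\tau_k(p)=\int_0^k\min_{0\le s\le t}\chi\big(\eta_s^k\gamma(p)\big)\,dt.$$

The function $\tau_k$ is continuous. Up to time $\tau_k(p)$, the orbit of $\gamma(p)$ stays in $\{r\le R+2\}$. Moreover, either $\tau_k(p)=k$, or the orbit reaches $\{r=R+1\}$ no later than $\tau_k(p)$. Define $\gamma_k\in\Gamma$ by

$$\gamma_k(p)=\begin{cases}\eta^k_{\tau_k(2p)}\gamma(2p),&|p|\le1/2,\\[3pt] \eta^k_{(2-2|p|)\tau_k(p/|p|)}\gamma(p/|p|),&|p|\ge1/2.\end{cases}$$

For $|p|\ge1/2$ and large $k$, we have $I(\gamma_k(p))\le a+2\epsilon_k<c$. By the definition of $c$, some $p$ with $|p|\le1/2$ satisfies $I(\gamma_k(p))\ge c-1/k$. Take the corresponding orbit segment, and stop it if it reaches $\{r=R+1\}$. We obtain $u_k:[0,T_k]\to\{r\le R+1\}$ with $u_k(0)\in\gamma(D)$,

$$I(u_k(t))\ge c-\frac1k-2\epsilon_k,\qquad\int_0^{T_k}|u_k'|^2\,dt\le b-c+\frac1k+2\epsilon_k,\tag{4.5}$$

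and either $T_k=k$ or $r(u_k(T_k))=R+1$.

Extend $u_k$ as a constant beyond $T_k$. Along a subsequence, $T_k\to T\in[0,+\infty]$, $u_k\to u$ locally uniformly, $u_k'\rightharpoonup u'$ in $L^2$, and $\nabla\Phi_k(u_k)$ converges weakly-star in $L^\infty$ to some $\zeta$. For every $t$ and $w$,

$$\limsup_k\langle\nabla\Phi_k(u_k(t)),w\rangle\le\Phi^0(u(t);w),$$

so $\zeta\in\partial\Phi(u)$ almost everywhere. The graph of the maximal monotone operator induced by $\partial\Psi$ in $L^2$ of a bounded interval is strongly-weakly closed. Hence $-u'-\zeta\in\partial\Psi(u)$ almost everywhere on $(0,T)$. Thus $u$ is a trajectory of $I$ starting in $\gamma(D)$, and $I\circ u\le b$.

By Fatou's lemma, $\liminf_k|u_k'(t)|<\infty$ for almost every $t<T$. For such $t$, the function $\Psi$ has bounded subgradients at $u_k(t)$ along a subsequence, and there $I(u_k(t))\to I(u(t))$. By (4.5) and the continuity of $I\circ u$, we get $I\circ u\ge c$.

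Consequently $u$ has length at most $R$. If $T$ were finite, we would have $r(u(T))=R+1$, which is impossible. So $T=+\infty$, as required. $\square$

## 5. Proof of Theorem 2.5

*Step 1. Reduction to finite dimension.* We use the saddle point reduction of [1, 6]. By (L), the operator $L$ has compact resolvent. For $M>0$, let $\Pi$ and $P$ be its spectral projections for $0<|\nu|\le M$ and $|\nu|>M$, respectively. The range $Y$ of $\Pi$ is finite dimensional. The inverse of $L$ on the functions of mean zero is compact with values in $C=C(\Omega;\mathbb R^n)$. Hence the norm of $K=L^{-1}P:L^2\to C$ tends to $0$ as $M\to\infty$.

By (H) and Cauchy's estimates, the map

$$\mathcal N:\mathbb R^N\times C\to L^2,\qquad\mathcal N(\theta,z)=A^{\top}\nabla_\theta G(\cdot,\theta+Az)+e,$$

is analytic, bounded, and globally Lipschitz. Fix $M$ so large that $y\mapsto P\mathcal N(\theta,\xi+Ky)$ is a uniform contraction of $PL^2$. Its fixed point $y(\theta,\xi)$ is periodic in $\theta$. It is analytic in $(\theta,\xi)\in\mathbb R^N\times Y$ by the implicit function theorem. With $y=y(\theta,\xi)$ and $z=\xi+Ky$, set

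$$F(\theta,\xi)=\tfrac12\langle L\xi,\xi\rangle+\tfrac12\langle y,Ky\rangle-\int_\Omega G(t,\theta+Az)\,dt-\langle e,z\rangle.$$

Then $F$ is analytic, so $\Phi(x,\xi)=F(Ax,\xi)=\mathcal A(x+z)$ is tame quasi-periodic, with $\Psi=0$. The expression defining $F$ is stationary with respect to $y\in PL^2$ at the fixed point. Therefore

$$\nabla_x\Phi=-\int_\Omega\mathcal N(Ax,z)\,dt,\qquad\nabla_\xi\Phi=L\xi-\Pi\mathcal N(Ax,z).\tag{5.1}$$

It follows that $(x,\xi)\mapsto x+z$ is a bijection from the critical points of $\Phi$ onto the solutions of (2.2), and that $x$ is the mean value of the solution.

*Step 2. The trapped set.* Split $Y=Y^+\oplus Y^-$ according to the sign of $L$. By (5.1), the negative gradient flow of $\Phi$ is complete. There is $\rho>0$ such that, along this flow, $|\xi^+|$ has negative derivative wherever $|\xi^+|\ge\rho$, and $|\xi^-|$ has positive derivative wherever $|\xi^-|\ge\rho$.

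Put $\ell=\ell(2\rho)$ and $R=(\sqrt n+1)(\ell+1)$. Given $a\in\mathbb R^n$, let

$$D=\{(x,\xi):|x-a|_\infty\le\ell+1,\ \xi^+=0,\ |\xi^-|\le\rho\}.$$

Let $W$ be the set of points of $D$ whose forward orbits satisfy $|\xi^-|<\rho$ for all $t\ge0$. Every other orbit from $D$ crosses $\{|\xi^-|=\rho\}$ exactly once, transversally. Thus $W$ is compact, and the crossing point depends continuously on $u\in D\setminus W$.

Multiply the $\xi^-$-component of the crossing point by $\operatorname{dist}(u,W)$, or by $1$ if $W$ is empty, and extend by zero on $W$. This gives a continuous map $\psi:D\to Y^-$ whose zero set is $W$, and which is a positive multiple of $\xi^-$ where $|\xi^-|=\rho$. If $Y^-=\{0\}$, then $W=D$ and $\psi=0$.

Orbits from $W$ stay in $X_{2\rho}$. By Theorem 2.2, each of them converges to a critical point within distance $\ell$ of its initial point. Let $Z$ be the set of these limits. For $v\in Z$, let $W_v$ be the set of points of $W$ whose orbits converge to $v$. Every point of $Z$ satisfies $|x-a|\le R-1$.

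*Step 3. A covering argument of Lebesgue type.* Suppose that the critical points with $|x-a|\le R$ are finite in number, and that their values lie among distinct numbers $c_1,\dots,c_n$. Then $Z$ is a finite set of isolated critical points.

We claim that $W_v\cap\overline{W_{v'}}=\emptyset$ when $v\ne v'$ and $\Phi(v)=\Phi(v')$. Choose $r>0$ such that $v$ is the only critical point within distance $2r$ of $v$. Along any orbit crossing the shell $r\le|u-v|\le2r$, the value of $\Phi$ drops by at least some fixed $\kappa>0$. An orbit from $W_v$ enters the open set $\{|u-v|<r,\ \Phi<\Phi(v)+\kappa\}$, and so do all nearby orbits. If one of these later crosses the shell, it falls below the level $\Phi(v')$. So none of them converges to $v'$, and the claim follows.

Let $O_v$ be the set of $u\in D$ whose distance to $W_v$ is less than $1$ and less than their distance to each other $W_{v'}$ with $\Phi(v')=\Phi(v)$. This set is open in $D$ and contains $W_v$. Sets $O_v$ belonging to the same level are disjoint. Since $O_v$ lies in the open ball of radius $\ell+1$ about $v$, it cannot meet both faces

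$$D_i^\pm=D\cap\{x_i=a_i\pm(\ell+1)\}.$$

Choose compact sets $C_v\subset O_v$ that cover $W$. For each $i$, Urysohn's lemma gives a continuous function $\phi_i:D\to[-1,1]$ with the following values. It equals $-1$ on $D_i^-$ and on those $C_v$ with $\Phi(v)=c_i$ that meet $D_i^-$. It equals $1$ on $D_i^+$ and on the other $C_v$ with $\Phi(v)=c_i$.

The map $(\phi_1,\dots,\phi_n,\psi):D\to\mathbb R^n\times Y^-$ has no zero, since a zero would lie in $W$ but in no $C_v$. On the other hand, the linear homotopy from this map to $(x-a,\xi^-)$ does not vanish on the boundary of $D$ in $\mathbb R^n\times Y^-$. Its Brouwer degree is therefore $1$, a contradiction. $\square$

## 6. Proof of Theorem 2.7

Let $\Theta$ be the set of $\theta\in[0,1]^N$ whose class lies in the closure of $A\mathbb Z^n$ in $\mathbb R^N/\mathbb Z^N$. That closure is a closed subgroup, so $\Theta$ is compact and semialgebraic. Put $V_\theta(x)=\widehat V(\theta+Ax)$, $Q=[0,1]^n$, and

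$$E_\theta(u)=\int_{\mathbb R^n}\big(|\nabla u|^2+V_\theta u^2\big)\,dx,\qquad m_p(u)=\int_{p+Q}u^4\,dx\quad(p\in\mathbb Z^n).$$

Let $\Sigma=\{u\in H^1:\|u\|_4=1\}$ and $c=\inf_\Sigma E_0>0$. For $\theta\in\Theta$, the potential $V_\theta$ is a uniform limit of translates of $V$, so $E_\theta(u)\ge c\|u\|_4^2$.

Summing the Sobolev inequalities on the cubes gives $1\le C\sup_pm_p(u)^{1/2}E_0(u)$ on $\Sigma$. Hence there is $\delta\in(0,1/2)$ such that

$$u\in\Sigma,\quad E_0(u)\le2c\quad\Longrightarrow\quad m_p(u)\ge2\delta\ \text{ for some }p.\tag{6.1}$$

Fix $b$ with $c<b<c(\sqrt\delta+\sqrt{1-\delta})$, and define

$$\Sigma_p=\{u\in\Sigma:m_p(u)\ge\delta\},\qquad g(\theta)=\inf_{\Sigma_0}E_\theta.$$

The function $g$ is continuous and periodic, $g\ge c$ on $\Theta$, and $\inf_{\Sigma_p}E_0=g(\{Ap\})$. Put $\Theta_b=\{\theta\in\Theta:g(\theta)\le b\}$.

*Step 1. Compactness.* This is the usual concentration-compactness argument [16]. Let $\theta_k\to\theta$ in $\Theta$, and let $u_k\in\Sigma_0$ converge to $u$ weakly in $H^1$ and almost everywhere. Since $n\le3$, Rellich's theorem gives $m_0(u)\ge\delta$. Thus $t:=\|u\|_4^4\in[\delta,1]$ and $t^{-1/4}u\in\Sigma_0$. By the Brézis-Lieb lemma [3], $\|u_k-u\|_4^4\to1-t$. Therefore

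$$E_{\theta_k}(u_k)=E_\theta(u)+E_\theta(u_k-u)+o(1)\ge\sqrt t\,g(\theta)+c\sqrt{1-t}+o(1).\tag{6.2}$$

Suppose that $E_{\theta_k}(u_k)\to g(\theta)\le b$. If $t<1$, then (6.2) gives

$$b\ge c\,\frac{\sqrt{1-t}}{1-\sqrt t}\ge c(1+\sqrt t)>b.$$

So $t=1$, and (6.2) shows that $u_k\to u$ strongly. Consequently $g(\theta)$ is attained for each $\theta\in\Theta_b$, and the set

$$\mathcal K=\{(\theta,u)\in\Theta_b\times\Sigma_0:E_\theta(u)=g(\theta)\}$$

is compact.

Next, there is $r$ such that

$$u\in\Sigma_p\cap\Sigma_{p'},\quad E_0(u)\le b\quad\Longrightarrow\quad|p-p'|_\infty\le r.\tag{6.3}$$

Otherwise, translations give a sequence as above with $E_{\theta_k}(u_k)\le b$, $m_{p_k}(u_k)\ge\delta$, and $|p_k|\to\infty$. Then $\delta\le t\le1-\delta$, and (6.2) yields $b\ge c(\sqrt\delta+\sqrt{1-\delta})$, a contradiction.

*Step 2. The restriction of $g$ to $\Theta_b$ is definable in $\mathbb R_{\rm an}$.* Let $(\theta,u)\in\mathcal K$. If $m_0(u)=\delta$, then $u^3$ and $\mathbf 1_Qu^3$ are linearly independent, because $0<\delta<1$. In all cases, therefore, there are Lagrange multipliers $\mu,\nu$ with

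$$\mathcal F(\theta,u,\mu,\nu):=-\Delta u+V_\theta u-(\mu+\nu\mathbf 1_Q)u^3=0.$$

They are bounded on the compact subset of $\mathcal K$ where $m_0(u)=\delta$. On the rest of $\mathcal K$ we take $\nu=0$ and $\mu=g(\theta)$. These quadruples thus lie in a compact set of zeros of $\mathcal F$.

The map $\mathcal F:\mathbb R^N\times H^1\times\mathbb R^2\to H^{-1}$ is analytic. Its derivative is Fredholm, since $-\Delta+V_\theta$ is invertible and $w\mapsto(\mu+\nu\mathbf 1_Q)u^2w$ is compact from $H^1$ to $H^{-1}$. By the Lyapunov-Schmidt reduction, the zeros near any given zero lie in a finite-dimensional analytic submanifold. Hence all our quadruples are covered by finitely many images of closed finite-dimensional balls under maps that are analytic near those balls.

In each ball, impose the definable conditions $\theta\in\Theta$, $\|u\|_4^4=1$, $m_0(u)\ge\delta$, and $E_\theta(u)\le b$. Map the resulting sets by $(\theta,E_\theta(u))$ and take the union. We obtain a definable subset of $\Theta_b\times\mathbb R$ that lies on or above the graph of $g|_{\Theta_b}$ and contains that graph. Taking the minimum of each section proves the assertion.

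*Step 3. Descent.* By (6.1), $g(\{Ap\})<b$ for some $p$. By Dirichlet's theorem, this holds for infinitely many $p$. Starting from any of them, pass from $p$ to some $p'$ with $|p'-p|_\infty\le r$ and $g(\{Ap'\})<g(\{Ap\})$, as long as possible. By Step 2 and Theorem 2.1, the process stops after a bounded number of steps.

For the final index $p$, choose a minimizer $v$ of $E_0$ on $\Sigma_p$. Replacing $v$ by $|v|$, we may assume that $v\ge0$. We claim that $v$ is a local minimizer of $E_0$ on $\Sigma$.

Suppose that $w\in\Sigma$ is sufficiently close to $v$ and that $E_0(w)<E_0(v)$. By (6.1), $m_{p'}(w)\ge2\delta$ for some $p'$, and then $m_{p'}(v)\ge\delta$. By (6.3), $|p'-p|_\infty\le r$. But $g(\{Ap'\})\le E_0(w)<g(\{Ap\})$, so the process had not stopped. This proves the claim.

It follows that $\sqrt{E_0(v)}\,v$ solves (2.3). This solution is positive by elliptic regularity and the strong maximum principle. The final indices lie within a fixed distance of the initial ones, so there are infinitely many of them. Each function belongs to only finitely many sets $\Sigma_p$. Hence (2.3) has infinitely many positive solutions. $\square$
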